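\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{lemA}{Lemma}
\renewcommand{\thelemA}{A\arabic{lemA}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\expit}{\operatorname{expit}}

\begin{document}

\title{\scshape On the exact number of cells that guarantees identifiability of misclassified logistic regression with binary covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Logistic regression with a misclassified outcome and binary covariates is known to be globally identifiable when three slopes are nonzero and every combination of covariate values occurs. In health records, however, many combinations do not occur. We determine exactly how many may be missing, in the worst case, when sensitivity and specificity are unknown constants with sum above one. Let $k\ge1$ of the $p$ slopes be nonzero, and let $W_3(k)$ be the sum of the three largest binomial coefficients of order $k$. Every support of full rank with more than $2^{p-k}W_3(k)$ cells identifies all the parameters. For every $p$ and $k$, we give a support of full rank with exactly that many cells on which a continuum of such parameters is indistinguishable. The proof rests on an exact Littlewood--Offord inequality: at most $W_3(n)$ subsets of $n$ nonzero plane vectors have their sum on a centrally symmetric S-shaped curve. For equally spaced covariates with several levels and nonzero slopes, we find the exact threshold when one misclassification rate is known, and the threshold within a factor of two when neither is.

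\medskip
\noindent KEY WORDS: Empty cells, Global identifiability, Littlewood--Offord problem, Logistic regression, Misclassification.
\end{abstract}

\section{Introduction}

A disease status extracted from health records is often wrong for some patients, and a logistic regression that ignores these errors gives biased odds ratios \citep{neuhaus}. When no validation sample is available, sensitivity and specificity can be fitted together with the regression coefficients \citep{hausman}. This is meaningful only if the observed distribution determines the parameters. With discrete covariates, a count of the degrees of freedom does not settle whether it does \citep{jones}.

\citet{duan} gave necessary and sufficient conditions for global identifiability when the support of the covariates is a Cartesian product. For binary covariates, their condition is that three slopes are nonzero. It covers the model with three risk factors of \citet{paulino}, which has eight cells and six parameters. Later work has studied identifiability in neighbouring models, including covariate-dependent misclassification \citep{webb}, zero inflation \citep{tomo} and multiclass label noise \citep{zhang}.

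The product assumption is demanding. With $p$ binary covariates it asks that all $2^p$ cells have positive probability, whereas some drugs are never prescribed together and some diagnoses exclude others. The submodel analysis of \citet{duan} still applies if the support contains a complete $2\times2\times2$ table in covariates with nonzero slopes. But a large support need not contain one. Deleting the cells in which the number of risk factors is a multiple of four removes about a quarter of the cells and destroys every such table. It is therefore natural to ask how many cells are enough, whichever cells they are.

In this paper we answer the question exactly. If $k$ slopes are nonzero, the threshold is $2^{p-k}W_3(k)$, where $W_3(k)$ is the sum of the three largest binomial coefficients of order $k$. Above the threshold, the only further requirement is the rank condition of ordinary logistic regression. At the threshold, identifiability can fail. For three risk factors, a single empty cell can be fatal. For $k$ risk factors with nonzero slopes, a proportion of about $2.39/\sqrt{k}$ of the cells suffices when $k$ is large.

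Our approach is to turn the question into one about subset sums on a plane curve. \citet{erdos} found the largest number of subset sums of $n$ nonzero numbers that can fall on $r$ given points. For curves of the kind that arise here, \citet[Theorem 1.7]{fks} proved that the proportion of subset sums on the curve is $O(n^{-1/2})$. \citet[Theorems 1.6 and 1.7]{gk} obtained the sharp asymptotic constant for sets in convex position, and their estimates can also be used to obtain the leading constant for our curves. Those results do not determine the maximum for a given $n$. We determine it for every $n$, which is what an identifiability statement about a given table requires. To our knowledge, both this exact inequality and the resulting threshold are new.

\section{Background}

Let $Y$ be a binary outcome with $\Pr(Y=1\mid x)=\expit(\beta_0+x^T\beta_x)$, where $x\in\R^p$ and $\expit(u)=e^u/(1+e^u)$. We observe a surrogate $S$ whose sensitivity $\alpha_1$ and specificity $\alpha_2$ do not depend on $x$. Writing $\alpha=(\alpha_1,\alpha_2)$ and $\theta=(\alpha,\beta_0,\beta_x)$, we have
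\begin{equation}\label{model}
\mu_\theta(x)=\Pr(S=1\mid x)=1-\alpha_2+(\alpha_1+\alpha_2-1)\expit(\beta_0+x^T\beta_x).
\end{equation}
As in \citet{duan}, the parameter space $\Theta$ is defined by $\alpha\in[0,1]^2$ and $\alpha_1+\alpha_2>1$, which excludes label switching.

Let $\D$ be the support of $x$. We call its elements \emph{cells}. A parameter $\theta$ is \emph{globally identifiable on $\D$} if no other $\theta'\in\Theta$ satisfies $\mu_{\theta'}=\mu_\theta$ on $\D$. The support has \emph{full rank} if the vectors $(1,x^T)$, $x\in\D$, span $\R^{p+1}$. Full rank is necessary for identifiability even without misclassification.

We write $W_r(n)$ for the sum of the $r$ largest of $\binom n0,\dots,\binom nn$, with $W_r(n)=2^n$ if $r>n$. For $n=1,\dots,10$, the values of $W_3(n)$ are
\[
2,\ 4,\ 7,\ 14,\ 25,\ 50,\ 91,\ 182,\ 336,\ 672,
\]
and $2^{-n}W_3(n)\sim3\{2/(\pi n)\}^{1/2}$ as $n\to\infty$.

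\section{Global Identifiability with Empty Cells}\label{sec3}

We first describe the cells at which two parameters $\theta$ and $\theta'$ agree. Put $z=(\beta_0,\beta_0')$ and $a_j=(\beta_{x_j},\beta_{x_j}')$. Then $\mu_\theta(x)=\mu_{\theta'}(x)$ if and only if
\begin{equation}\label{agree}
z+\sum_j x_ja_j\in\Gamma_{\alpha,\alpha'},
\end{equation}
where $\Gamma_{\alpha,\alpha'}$ is the set of $(u,v)\in\R^2$ such that
\[
1-\alpha_2+(\alpha_1+\alpha_2-1)\expit(u)=1-\alpha_2'+(\alpha_1'+\alpha_2'-1)\expit(v).
\]
By an \emph{S-curve} we mean the graph of an odd, continuously differentiable function $\phi$ on an interval $(-c,c)$, $0<c\le\infty$, such that $\phi'$ is strictly increasing on $[0,c)$.

\begin{lemma}\label{curve}
Let $\theta,\theta'\in\Theta$ with $\alpha\ne\alpha'$.
\begin{enumerate}
\item If $(\alpha_1-\alpha_1')(\alpha_2-\alpha_2')\le0$, then $\Gamma_{\alpha,\alpha'}$ is empty or is the graph of a strictly convex or strictly concave function on an interval.
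\item If $(\alpha_1-\alpha_1')(\alpha_2-\alpha_2')>0$, then $\Gamma_{\alpha,\alpha'}$ is an S-curve, after a translation and possibly the reflection $v\mapsto-v$.
\end{enumerate}
\end{lemma}

All proofs are given in Section~\ref{proofs}. The second case is the difficult one, and it is handled by the following inequality.

\begin{thm}\label{LO}
Let $\Gamma$ be an S-curve, let $z\in\R^2$, and let $a_1,\dots,a_n\in\R^2$ be nonzero. Then
\[
\#\Big\{x\in\{0,1\}^n:\ z+\sum_{j=1}^n x_ja_j\in\Gamma\Big\}\le W_3(n).
\]
For every $n$ and every S-curve, equality holds for some $z,a_1,\dots,a_n$.
\end{thm}

\begin{remark}[Method of proof]
A line meets an S-curve at most three times, so for parallel vectors the inequality is that of \citet{erdos}. In model~\eqref{model}, this is the case of proportional slope vectors. The theorem says that nothing is gained by giving up proportionality. When at most four vectors lie outside the most frequent direction, we count exactly along chains of the cube. Otherwise we use one of two second moment arguments, both based on the fact that a nonzero vector is a chord of $\Gamma$ at most twice.
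\end{remark}

We can now state the main result.

\begin{thm}\label{main}
Consider model~\eqref{model} with $p$ binary covariates, and let $1\le k\le p$.
\begin{enumerate}
\item Let $\theta\in\Theta$ have $k$ nonzero slopes. If $\theta'\in\Theta$ and $\alpha'\ne\alpha$, then $\mu_\theta$ and $\mu_{\theta'}$ agree in at most $2^{p-k}W_3(k)$ cells. Consequently, if $\D\subseteq\{0,1\}^p$ and
\[
|\D|>2^{p-k}W_3(k),
\]
then $\theta$ is globally identifiable on $\D$ if and only if $\D$ has full rank.
\item There are a support of full rank with exactly $2^{p-k}W_3(k)$ cells and a continuum of parameters, each with $k$ nonzero slopes, that give the same probabilities on this support.
\end{enumerate}
\end{thm}

No restriction is placed on the slopes of the competing parameter $\theta'$. Since $W_3(k)<2^k$ exactly when $k\ge3$, taking $\D=\{0,1\}^p$ in part 1 recovers the sufficient condition of \citet{duan} for binary covariates. For $k\le18$ the threshold exceeds $2^{p-1}$, and full rank is then automatic.

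The example in part 2 is simple. Let $j=\lfloor k/2\rfloor$, and keep the cells with $x_1+\dots+x_k\in\{j-1,j,j+1\}$. For $3/4<\gamma\le1$, take
\begin{equation}\label{example}
\alpha_1=\alpha_2=\gamma,\qquad
\beta_0+x^T\beta_x=(x_1+\dots+x_k-j)\log\frac{4\gamma-1}{4\gamma-3}.
\end{equation}
The three groups of cells have probabilities $1/4$, $1/2$ and $3/4$ for every $\gamma$, while the common odds ratio ranges over $[3,\infty)$. For $p=k=3$, the only missing cell is $(1,1,1)$. The remaining seven cells do not identify the six parameters, even locally.

\begin{remark}[Cells in which the model fails]
Suppose that all $2^p$ cells occur, but that the true probabilities equal $\mu_\theta$ only outside an unknown set of at most $e$ cells, where $2e<2^p-2^{p-k}W_3(k)$. Any $\theta'$ that also fits outside at most $e$ cells agrees with $\theta$ in more cells than the threshold, so $\alpha'=\alpha$. For large $k$, sensitivity and specificity thus remain determined when the model is wrong in almost half of the cells.
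\end{remark}

\section{Covariates with Several Levels}\label{sec4}

Now let the $j$th covariate take values in a set $\D_j\subset\R$ with $2\le m_j<\infty$ elements. Let $V_r=V_r(m_1,\dots,m_p)$ be the sum of the $r$ largest coefficients of
\[
\prod_{j=1}^p(1+t+\dots+t^{m_j-1}),
\]
so that $V_r(2,\dots,2)=W_r(p)$.

\begin{thm}\label{levels}
Let all slopes of $\theta\in\Theta$ be nonzero, and let $\D\subseteq\D_1\times\dots\times\D_p$ have full rank.
\begin{enumerate}
\item If the sensitivity or the specificity is known, then $\theta$ is globally identifiable on $\D$, among the parameters with that known value, whenever $|\D|>V_2$.
\item If both are unknown, then $\theta$ is globally identifiable on $\D$ whenever $|\D|>2V_2$.
\end{enumerate}
If each $\D_j$ is equally spaced, there is a support of full rank, with $V_2$ cells in case 1 and $V_3$ cells in case 2, on which some parameter with all slopes nonzero is not identifiable.
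\end{thm}

For equally spaced levels, the threshold in case 1 is therefore exact, and that in case 2 is determined within a factor of two. For binary covariates with nonzero slopes, one unknown misclassification rate gives the threshold $W_2(p)$ and two give $W_3(p)$.

\section{Discussion}

Theorem~\ref{main} shows how far the product assumption can be weakened for binary covariates if only the size and rank of the support are specified. It is a worst-case statement. A well-chosen support may identify a parameter with far fewer cells, and identifiability by itself says nothing about the precision of an estimator.

We conjecture that $2V_2$ can be replaced by $V_3$ in Theorem~\ref{levels}, but we have proved this only for binary covariates. The results of \citet{duan} support the conjecture. Indeed, $V_3<m_1\cdots m_p$ exactly when $\sum_j(m_j-1)\ge3$, and their three conditions correspond to the partitions $3$, $2+1$ and $1+1+1$.

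\section{Proofs}\label{proofs}

We begin with classical facts about chains. The rank of a point in a product of finite chains is the sum of the positions of its coordinates. \citet{btk} partition such a product into \emph{symmetric chains}, which rise one rank at a time and are symmetric about the middle rank. Their construction is recursive. Given a chain $c_0<\dots<c_r$ in the earlier coordinates and a new factor $d_0<\dots<d_s$, it forms the chains
\begin{equation}\label{hooks}
(c_0,d_i),\dots,(c_{r-i},d_i),(c_{r-i},d_{i+1}),\dots,(c_{r-i},d_s),\qquad 0\le i\le\min(r,s).
\end{equation}
Along every resulting chain, the index of the coordinate being raised never decreases. The $r$ middle ranks meet a symmetric chain $C$ in $\min(|C|,r)$ points, and no $r$ ranks meet it in more. Hence the middle ranks are the largest, and
\begin{equation}\label{chains}
\sum_C\min(|C|,r)=V_r.
\end{equation}

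The \emph{random sum} of vectors $a_1,\dots,a_n$ is $\sum_jx_ja_j$ with $x$ uniform on $\{0,1\}^n$. Changing the sign of a vector only translates its distribution. If the vectors are nonzero, we can choose signs so that some linear functional is positive on all of them. The sum is then injective on every chain, and \eqref{chains} gives the inequality of \citet{erdos}:
\begin{equation}\label{erdos}
\text{any $r$ values of the random sum have total probability at most }2^{-n}W_r(n).
\end{equation}

Write $w(n)=2^{-n}W_1(n)$ and $f(n)=2^{-n}W_3(n)$. For $j\ge1$,
\begin{equation}\label{parity}
w(2j-1)=w(2j),\qquad f(2j-1)=f(2j)=\frac{3j+1}{j+1}\,w(2j).
\end{equation}
The ratio $w(2j+2)/w(2j)=(2j+1)/(2j+2)$ is increasing, so $w(2j)$ is log-convex in $j$. The same ratio shows that $(j+1/4)w(2j)^2$ is increasing and $(j+1/3)w(2j)^2$ is nonincreasing. Both tend to $1/\pi$ by Wallis' formula. Since $(j+1)^2\le(j+1/3)(j+7/4)$ for $j\ge5$, we obtain
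\begin{equation}\label{wallis}
w(m)^2\le\frac{2}{\pi(m+1/2)}\quad(m\ge0),\qquad
f(n)^2\ge\frac{18}{\pi(n+9/2)}\quad(n\ge9\text{ odd}).
\end{equation}

\subsection{Lemma \ref{curve}}

Put $A=1-\alpha_2$ and $B=\alpha_1$, and define $A'$ and $B'$ likewise. If the intervals $(A,B)$ and $(A',B')$ are disjoint, then $\Gamma_{\alpha,\alpha'}$ is empty. This cannot happen in case 2, where they are nested. Otherwise $B>A'$ and $B'>A$, and $\Gamma_{\alpha,\alpha'}$ is the graph of
\[
\phi(u)=\log\frac{(A-A')+(B-A')e^u}{(B'-A)+(B'-B)e^u}
\]
over the nonempty interval $I$ on which numerator and denominator are positive. Their sum is $(B'-A')(1+e^u)>0$. Hence $I=\{u:Q(u)>0\}$, where $Q$ is their product multiplied by $e^{-u}$. For a constant $C_0$,
\[
Q(u)=C_0+C_-e^{-u}+C_+e^u,\qquad C_-=(\alpha_2'-\alpha_2)(B'-A),\quad C_+=(\alpha_1'-\alpha_1)(B-A').
\]
Differentiation gives $\phi'=(B-A)(B'-A')/Q$.

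In case 1, $C_-C_+\le0$ and the two coefficients are not both zero. Thus $Q$, and with it $\phi'$, is strictly monotone. In case 2, $Q(u)=C_0+C\cosh(u-u_0)$ for some $u_0$ and $C\ne0$. Then $I$ is symmetric about $u_0$, and $\phi'$ is a strictly monotone function of $|u-u_0|$. One of the functions $\pm\{\phi(u_0+u)-\phi(u_0)\}$ therefore defines an S-curve. \qed

\subsection{Theorem \ref{LO}}

For equality, take a nonzero $a\in\Gamma$, so that $-a,0,a\in\Gamma$. With every $a_j=a$ and $z=-\lfloor n/2\rfloor a$, the three middle ranks are mapped into $\Gamma$. It remains to prove the upper bound.

For small $\epsilon>0$, the shear $(u,v)\mapsto(u+\epsilon v,v)$ maps $\Gamma$ to an S-curve, because $\phi'\ge\phi'(0)$ and the new slope is $\phi'/(1+\epsilon\phi')$. After such a shear and changes of sign, we may assume that every $a_j$ has a positive first coordinate. Let $P$ be the probability that $z$ plus the random sum lies on $\Gamma$. We must show that $P\le f(n)$.

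Let $N$ be the largest number of mutually parallel vectors among the $a_j$. Fix such a class, let $a$ be one of its members, and put $K=n-N$. We use four technical lemmas.

\begin{lemA}\label{chord}
A line meets $\Gamma$ in at most three points. For $d\ne0$, at most two points $y$ satisfy $y\in\Gamma$ and $y+d\in\Gamma$. If $y\neq y'$ both do, then $y'=-y-d$.
\end{lemA}

\begin{proof}
The derivative $\phi'$ takes each value at most twice, so the first claim follows from Rolle's theorem. For the others, we may assume that the first coordinate of $d$ is $2\delta>0$. The function $s\mapsto\phi(s+\delta)-\phi(s-\delta)$ is even, and its derivative $\phi'(s+\delta)-\phi'(|s-\delta|)$ is positive for $s>0$. It therefore takes a given value only at one pair $\pm s$, if at all.
\end{proof}

\begin{lemA}\label{few}
Let $n$ be odd, and suppose that the upper bound holds for fewer than $n$ vectors. If $K\le4$ and $N\ge2$, then $P\le f(n)$.
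\end{lemA}

\begin{proof}
Partition the cube of the $N$ parallel vectors into symmetric chains. A chain gives multiples $c_1,\dots,c_m$ of $a$, listed from left to right, where $m\equiv N+1\equiv K\pmod2$. For a subset $J$ of the other $K$ indices, put
\[
y_J=z+\sum_{j\in J}a_j,\qquad \ell_J=y_J+\R a,\qquad H_J=\{i:y_J+c_i\in\Gamma\}.
\]
Then $|H_J|\le3$. It suffices to prove, for each chain, that
\begin{equation}\label{target}
\sum_J|H_J|\le V:=V_3(m,2,\dots,2),
\end{equation}
where $2$ appears $K$ times. Indeed, the products of these chains with $\{0,1\}^K$ partition $\{0,1\}^n$ and share its middle rank, so their values of $V$ add up to $W_3(n)$.

If $m\le2$, then \eqref{target} is the upper bound for $K+m-1<n$ vectors. If $m\ge K+3$, then $V=3\cdot2^K$ and there is nothing to prove. By parity, two cases remain.

\emph{Case I: $m=K+2$.} Here $V=3\cdot2^K-1$. Suppose that every $H_J$ has three elements $i_1(J)<i_2(J)<i_3(J)$, and let $\lambda$ be the slope of $a$. By Rolle's theorem, $\phi'=\lambda$ has two solutions $\pm\tau$. On every line $\ell_J$, the second intersection with $\Gamma$ lies over $(-\tau,\tau)$ and the third lies to the right of $\tau$. Chords of the former part of $\Gamma$ have slope below $\lambda$, and chords of the latter part have slope above $\lambda$.

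Adding to $J$ a vector of slope above $\lambda$ strictly decreases $i_2$. Otherwise the chord joining the two second intersections would be that vector plus a nonnegative multiple of $a$, and would have slope above $\lambda$. In the same way, adding a vector of slope below $\lambda$ strictly decreases $i_3$. Let $J_-$ and $J_+$ index the vectors of slope below and above $\lambda$. Then
\[
i_3(\emptyset)\ge i_3(J_-)+|J_-|\ge i_2(J_-)+1+|J_-|\ge i_2(J_-\cup J_+)+1+K\ge K+3,
\]
which contradicts $m=K+2$.

\emph{Case II: $m=K\in\{3,4\}$.} Here $V=18$ for $K=3$ and $V=41$ for $K=4$. Let $n_r$ be the number of $J$ with $|H_J|\ge r$, so that $\sum_J|H_J|\le2^K+n_2+n_3$. If $n_3=0$, this is at most $2^{K+1}\le V$. Otherwise, let $\ell$ be the line of some $J$ with $|H_J|=3$. We use three facts.
\begin{itemize}
\item Any $r$ lines account for at most $W_r(K)$ sets $J$, by \eqref{erdos} in $\R^2/\R a$.
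\item If $H_J$ and $H_{J'}$ share two indices $i$ and $i'$, then Lemma~\ref{chord} gives $y_{J'}=y_J$ or $y_{J'}=-y_J-c_i-c_{i'}$. In particular, $\ell_{J'}=\pm\ell_J$.
\item If they share three indices, then $y_{J'}=y_J$, since the second alternative cannot hold for two different pairs of a triple.
\end{itemize}
For $K=3$, these give $n_2\le W_2(3)=6$ and $n_3\le W_1(3)=3$, so the total is at most $17$.

For $K=4$, suppose first that only one triple occurs among the $H_J$. Then $n_3\le6$, and the total is at most $16+16+6=38$. Suppose instead that two different triples occur. Any two triples in $\{1,2,3,4\}$ share a pair, so all triples occur on $\pm\ell$, and $n_3\le W_2(4)=10$. Two triples cover five of the six pairs, and the sixth pair occurs on at most two further lines. Hence $n_2\le W_4(4)=15$, and the total is at most $16+15+10=41$.
\end{proof}

Call two groups of vectors \emph{separated} if their directions lie in disjoint arcs of the projective line. The use of one chain partition for each of two angular sectors goes back to \citet{kleitman} and \citet{katona}. The next lemma combines it with a weighted count of pairs, in the manner of \citet{et} and \citet{fks}.

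\begin{lemA}\label{split}
Suppose that the vectors form two separated groups of sizes $s,t\ge1$. Then, for $0\le r\le s$,
\begin{align}
P&\le\tfrac38+\tfrac32\,w(s-1)\,w(t-1),\label{four}\\
P&\le\tfrac12w(r)+\{2\,w(2s-2r)\,w(2t-2)\}^{1/2}.\label{ltwo}
\end{align}
\end{lemA}

\begin{proof}
First consider any two separated groups, of sizes $s'$ and $t'$. After a linear map and changes of sign, they lie in the open first and fourth quadrants. Their sum is then injective on the product of a chain from each group. Counting such products shows that the mass function $\nu$ of their random sum satisfies
\begin{equation}\label{atoms}
\max_\xi\nu(\xi)\le w(s')w(t'),\qquad \sum_\xi\nu(\xi)^2\le w(2s')w(2t').
\end{equation}
The second inequality is the first applied to the difference of two independent copies.

Let $T$ be the random sum of $r$ vectors from the first group and one from the second, with mass function $q$. Let $\nu$ be the mass function of $z$ plus the random sum of the other vectors, and put $g(\xi)=\Pr(\xi+T\in\Gamma)$. Then $P=\sum_\xi\nu(\xi)g(\xi)$.

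For $r=1$, the variable $T$ is uniform on four points, so $j(\xi)=4g(\xi)$ is an integer. Lemma~\ref{chord} gives $\sum_\xi\binom{j(\xi)}2\le2\binom42=12$. Since $j\le\frac32+\frac12\binom j2$ for $j=0,\dots,4$, we get $P\le\frac38+\frac32\max\nu$. This proves \eqref{four}.

For general $r$, put $q_*=\max q\le w(r)/2$ and
\[
e(\xi)=\sum_{y\ne y'}q(y)q(y')\,\mathbf 1\{\xi+y\in\Gamma,\ \xi+y'\in\Gamma\}.
\]
Then $g^2\le q_*g+e$, so $g\le q_*+\sqrt e$. Lemma~\ref{chord} gives $\sum_\xi e(\xi)\le2$. By the Cauchy--Schwarz inequality, $P\le q_*+(2\sum\nu^2)^{1/2}$, and \eqref{atoms} gives \eqref{ltwo}.
\end{proof}

\begin{lemA}\label{dominant}
If $n\ge35$ is odd and $5\le K<n/7+3/4$, then $P\le f(n)$.
\end{lemA}

\begin{proof}
Put $\kappa=K+4$, $M=\lfloor N/2\rfloor$, $M'=N-M$ and $L=2M+1$. The hypotheses give $N\ge\max(35-K,\,6K-5)$, and $N$ is even exactly when $K$ is odd. Checking $K=5$, $K=6$ and $K\ge7$ separately, we find that $N\ge30$ and
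\begin{equation}\label{range}
N\ge3.2\kappa+1\quad(N\text{ even}),\qquad N\ge3.25\kappa-2\quad(N\text{ odd}).
\end{equation}
In particular, $L\ge3\kappa$.

Define $R>1$ by $2R^2+3R=6\kappa$. We claim that $R\le R_0:=3/\{2w(K)\}$. For $K=5,6$ we have $R_0=4.8$, so $2R_0^2+3R_0>60\ge6\kappa$. For $K\ge7$, \eqref{wallis} gives $2R_0^2\ge7K+3.5$, and $3R_0\ge14.4$. The sum again exceeds $6\kappa$, which proves the claim.

\emph{Step 1: a second moment bound along lines.} Write $z$ plus the random sum as $Z+(T_1+T_2)a$. Here $T_1a$ and $T_2a$ are the random sums of $M$ and $M'$ of the parallel vectors, and $Z$ contains the rest. Let $G=\{g\in\R:Z+ga\in\Gamma\}$, so that $|G|\le3$. Let $\rho$ be the mass function of the difference of two independent copies of $T_1$. By \eqref{erdos}, $\sum_t\Pr(T_2=t)^2\le w(2M')$. The Cauchy--Schwarz inequality therefore gives
\[
\Pr(T_1+T_2\in G\mid Z)^2
=\Big\{\sum_t\Pr(T_2=t)\sum_{g\in G}\Pr(T_1=g-t)\Big\}^2
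\le w(2M')\sum_{g,g'\in G}\rho(g-g').
\]
Taking expectations and using Jensen's inequality,
\[
P^2\le w(2M')\sum_d\omega(d)\rho(d),\qquad
\omega(d)=E\,\#\{(g,g')\in G^2:g-g'=d\}.
\]
Clearly $\omega(0)\le3$ and $\sum_{d\ne0}\omega(d)\le6$. For $d\ne0$, at most two chords of $\Gamma$ equal $da$. By \eqref{erdos} in $\R^2/\R a$, each lies on the line $Z+\R a$ with probability at most $w(K)$. Hence $\omega(d)\le2w(K)\le3/R$, and any $r$ values of $\omega$ have sum at most $3+\min\{6,\,3(r-1)/R\}$.

Let $b_i=4^{-M}\binom{2M}{M+i}$. By \eqref{erdos}, the sum of any $r$ values of $\rho$ is at most the sum of the first $r$ terms of $b_0,b_1,b_1,b_2,b_2,\dots$. Arrange $\omega$ and $\rho$ in decreasing order and sum by parts, once for each sequence. This gives
\[
\sum_d\omega(d)\rho(d)\le3b_0+\frac6R\int_0^Rb_{\lceil v\rceil}\,dv .
\]
Since $b_0=w(2M)$, we conclude that
\begin{equation}\label{loss}
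P^2\le w(2M)w(2M')(9-2\Lambda),\qquad
\Lambda=\frac3R\int_0^R\Big(1-\frac{b_{\lceil v\rceil}}{b_0}\Big)dv.
\end{equation}

\emph{Step 2: a lower bound for $\Lambda$.} For $1\le i\le M$,
\[
\frac{b_i}{b_0}=\prod_{j=1}^i\frac{1-(2j-1)/L}{1+(2j-1)/L}\le e^{-2i^2/L},
\]
and the bound is trivial for $i>M$. The mean of $v^2+v$ over $[i-1,i]$ is $i^2-1/6$, and its mean over an initial part of that interval is smaller. The function $1-e^{-y}$ is concave and increasing, so Jensen's inequality on each interval gives
\[
\Lambda\ge3E(1-e^{-\zeta}),\qquad \zeta=2(U^2+U)/L,\qquad U\text{ uniform on }[0,R].
\]
We have $0\le\zeta\le6\kappa/L\le2$. Moreover,
\[
E(U^2+U)=\frac{R^2}3+\frac R2=\kappa,\qquad
E\{(U^2+U)^2\}=\frac{R^4}5+\frac{R^3}2+\frac{R^2}3\le\frac95\kappa^2.
\]
On $[0,2]$ we have $1-e^{-\zeta}\ge\zeta/(1+2\zeta/3)$. Indeed, the power series of $\{(3-\zeta)e^\zeta-3-2\zeta\}/\zeta^2$ shows that this function is decreasing for $\zeta>0$, and its value at $2$ is $(e^2-7)/4>0$. By the Cauchy--Schwarz inequality,
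\begin{equation}\label{lambda}
\Lambda\ge\frac{3(E\zeta)^2}{E\zeta+\frac23E(\zeta^2)}\ge\frac{6\kappa}{L+2.4\kappa}.
\end{equation}

\emph{Step 3: comparison with $f(n)$.} Put $\epsilon=0$ if $N$ is even and $\epsilon=1/(2N)$ if $N$ is odd. In the odd case, $w(2M')=w(2M)N/(N+1)$. In both cases \eqref{wallis} gives
\[
w(2M)w(2M')\le\frac{2}{\pi(N+1/2-\epsilon)},\qquad f(n)^2\ge\frac{18}{\pi(N+\kappa+1/2)}.
\]
By \eqref{loss} and \eqref{lambda}, it is enough to show that
\[
12\kappa(N+\kappa+1/2)\ge9(\kappa+\epsilon)(L+2.4\kappa).
\]
For even $N$ we have $L=N+1$, and this inequality is $N\ge3.2\kappa+1$. For odd $N$ we have $L=N$ and $9(\kappa+\epsilon)\le9.02\kappa$, so it suffices that $2.98N\ge9.648\kappa-6$. Both conditions follow from \eqref{range}.
\end{proof}

We now prove the upper bound by induction on $n$. It is trivial for $n\le2$. For $n=3$, suppose that all eight sums lie on $\Gamma$. Then $a_3$ is a chord starting at each of the three distinct points $z$, $z+a_1$ and $z+a_1+a_2$, contrary to Lemma~\ref{chord}. For even $n$, conditioning on $x_n$ gives $P\le f(n-1)=f(n)$.

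Let $n\ge5$ be odd. By Lemma~\ref{few}, we may assume that $K\ge5$, or that $n=5$ and $K=4$. The vectors can be divided into separated groups of sizes
\begin{equation}\label{sizes}
s\ge t\ge\min(K,n/3),\qquad s+t=n.
\end{equation}
If $N\ge n/3$, take the largest parallel class and its complement. Otherwise, collect parallel classes in order of slope until they first contain at least $n/3$ vectors. They then contain fewer than $2n/3$.

\emph{Case I: $5\le n\le19$.} By \eqref{sizes}, $t\ge2$, and $t\ge5$ if $n\ge17$. Exactly one of $s-1$ and $t-1$ is odd. Hence $w(s-1)w(t-1)=w(2i)w(2j)$ with $i+j=(n-1)/2$, where $i,j\ge1$, and $i,j\ge2$ if $n\ge17$. Log-convexity and \eqref{four} give
\begin{equation}\label{small}
P\le\tfrac38+\tfrac34w(n-3)\quad(n\le15),\qquad
P\le\tfrac38+\tfrac9{16}w(n-5)\quad(n=17,19).
\end{equation}
Table~\ref{tab} shows that these bounds are below $f(n)$.

\emph{Case II: $21\le n\le33$.} Take $r=7$ for $n\le31$ and $r=9$ for $n=33$. Both $s-r$ and $t-1$ are at least $4$, and their sum is $n-r-1$. Since $2w(8)=35/64$, log-convexity and \eqref{ltwo} give
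\begin{equation}\label{medium}
P\le\tfrac12w(r)+\big\{\tfrac{35}{64}\,w(2n-2r-10)\big\}^{1/2}.
\end{equation}
These bounds are also below $f(n)$, by Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{The bounds \eqref{small} and \eqref{medium}, rounded up, and $f(n)$ from \eqref{parity}, rounded down.}\label{tab}
\medskip
\begin{tabular}{lcccccccc}
\toprule
$n$&5&7&9&11&13&15&17&19\\
Bound \eqref{small}&.7500&.6563&.6094&.5801&.5596&.5442&.5019&.4929\\
$f(n)$&.7812&.7109&.6562&.6123&.5760&.5455&.5193&.4965\\
\midrule
$n$&21&23&25&27&29&31&33&\\
Bound \eqref{medium}&.4552&.4400&.4279&.4178&.4093&.4019&.3883&\\
$f(n)$&.4765&.4587&.4428&.4284&.4153&.4033&.3924&\\
\bottomrule
\end{tabular}
\end{table}

\emph{Case III: $n\ge35$.} By Lemma~\ref{dominant}, we may assume that $K\ge n/7+3/4$. Then $t\ge n/7+3/4$ by \eqref{sizes}. Take $r=\lfloor n/3\rfloor$, and put $\sigma=s-r+1/4$ and $\tau=t-3/4$. Both are at least $n/7$, and $\sigma+\tau\ge2n/3-1/2$. Hence
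\[
\sigma\tau\ge\frac n7\Big(\frac{11n}{21}-\frac12\Big)\ge\frac{11}{147}(n-1)^2.
\]
Also $r+1/2\ge(n-1)/3$. By \eqref{ltwo} and \eqref{wallis},
\[
P\le\Big\{\frac{3}{2\pi(n-1)}\Big\}^{1/2}+\Big\{\frac{2}{\pi\sqrt{\sigma\tau}}\Big\}^{1/2}
\le\frac{0.691+1.526}{\sqrt{n-1}}.
\]
For $n\ge35$ it follows that
\[
P^2\le\frac{4.92}{n-1}\le\frac{5.729}{n+9/2}\le f(n)^2.
\]
This completes the induction. \qed

\subsection{Theorems \ref{main} and \ref{levels}}

We need one more count, for the first case of Lemma~\ref{curve}.

\begin{lemA}\label{convex}
Let $\Gamma$ be the graph of a strictly convex or strictly concave function on an interval. Let $z\in\R^2$, and let $a_1,\dots,a_p$ have nonzero first coordinates. Then at most $V_2$ points $x\in\D_1\times\dots\times\D_p$ satisfy $z+\sum_jx_ja_j\in\Gamma$.
\end{lemA}

\begin{proof}
After a reflection, the function is strictly convex. Number the vectors in order of nonincreasing slope, and order each $\D_j$ so that the first coordinate of $x_ja_j$ increases. A chain constructed by \eqref{hooks} is mapped to the vertices of a polygon that runs from left to right with nonincreasing slopes. Such a polygon is the graph of a concave function, so it meets $\Gamma$ at most twice. Now apply \eqref{chains} with $r=2$.
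\end{proof}

\emph{Sufficiency.} In Theorem~\ref{main}, let $\alpha'\ne\alpha$, and fix the $p-k$ covariates whose slopes vanish under $\theta$. The other $k$ vectors in \eqref{agree} have nonzero first coordinates. By Lemma~\ref{curve}, Lemma~\ref{convex} and Theorem~\ref{LO}, at most $\max\{W_2(k),W_3(k)\}=W_3(k)$ of the remaining cells satisfy \eqref{agree}. Summing over the fixed covariates gives the bound $2^{p-k}W_3(k)$.

In Theorem~\ref{levels}, a known sensitivity or specificity puts us in case 1 of Lemma~\ref{curve}. Parameters with $\alpha'\ne\alpha$ then agree in at most $V_2$ cells. An S-curve is the union of a strictly convex graph and a strictly concave graph, so in general they agree in at most $2V_2$ cells.

In each theorem, agreement on a support above the stated threshold thus forces $\alpha'=\alpha$. By \eqref{model}, the two linear predictors then coincide on $\D$, and full rank gives $\theta'=\theta$. Without full rank, $(\beta_0,\beta_x)$ can be changed without changing the predictor on $\D$.

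\emph{Sharpness.} In Theorem~\ref{main}, the support described before \eqref{example} consists of the three middle ranks in the first $k$ coordinates, so it has $2^{p-k}W_3(k)$ cells. For each coordinate it contains two cells that differ only in that coordinate, so it has full rank. Under \eqref{example},
\[
\mu_\theta(x)=\tfrac12+(2\gamma-1)\big\{\expit(\beta_0+x^T\beta_x)-\tfrac12\big\}.
\]
On the three ranks, the expression in braces equals $-1/(8\gamma-4)$, $0$ and $1/(8\gamma-4)$. Hence $\mu_\theta$ does not depend on $\gamma$ on this support.

In Theorem~\ref{levels}, an affine recoding of the covariates gives $\D_i=\{0,\dots,m_i-1\}$. Any two consecutive nonempty ranks have full rank, for the reason just given. In case 2, use the three middle ranks $j-1,j,j+1$ and \eqref{example} with $k=p$.

In case 1, use the two middle ranks, and suppose that $\alpha_2$ is known. Fix $1-\alpha_2<c_0<c_1<1$. For every $\alpha_1\in(c_1,1]$, equation \eqref{model} can be solved for an intercept and a common positive slope that give probability $c_0$ on the lower rank and $c_1$ on the upper rank. These parameters are indistinguishable. If $\alpha_1$ is known, take $0<c_0<c_1<\alpha_1$ and vary $\alpha_2$ over $(1-c_0,1]$ instead. \qed

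\end{document}
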